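\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[margin=1.0in]{geometry}
\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Proposition,sibling=thm]{prop}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TI}{\Omega_{\mathrm{TI}}}
\newcommand{\fFM}{f_{\mathrm{FM}}}
\newcommand{\fQR}{f_{\mathrm{QR}}}
\newcommand{\tl}{\tilde{\lambda}_p}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Equivalence between Sparse Factorization
Machines and $\ell_1$-regularized Quadratic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorization machines (FMs) store the weights of feature interactions in
factorized form. Atarashi, Oyama, and Kurihara introduced the triangle
inequality (TI) regularizer for FMs and showed that, at rank $d(d-1)/2$, it
reproduces quadratic regression with an $\ell_1$ penalty. We prove their
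theorem in a few lines, with the same rank and constants, from one
observation: a monomial is an FM of rank one. The argument needs no
auxiliary matrix and applies equally to higher-order FMs. The columns it
produces are the classical ones, and we show that they are unavoidable: on
an explicit dataset, the rank bound and the inequality are sharp and the
optimal columns are forced. We also give short proofs of the accompanying
theorems on upper bound regularizers and proximal operators.
\end{abstract}

\section{Introduction}
A factorization machine (FM)~\cite{rendle} on $d$ features weights the
product $x_ix_j$ by the inner product of two rows of a matrix
$P\in\R^{d\times k}$. Quadratic regression (QR) instead has a free weight
for each product. Selecting interactions is easy in QR, where the weights
can be penalized directly. In an FM it is less clear which penalty on $P$
has that effect.

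Atarashi, Oyama, and Kurihara~\cite{aok} proposed the triangle inequality
(TI) regularizer for this purpose. Their principal justification is an
\emph{equivalence theorem}: for $k\ge d(d-1)/2$, the optimal value of the
regularized FM is at most that of an $\ell_1$-regularized QR, and the two
problems are equivalent when $P$ carries no ridge penalty. Their proof
defines a $d\times d^2$ matrix row by row, evaluates the inner products of
its rows block by block, locates and deletes $d(d+1)/2$ zero columns, and
then handles the ridge penalty by another calculation.

In this paper, we compare the two models as polynomials, one monomial at a
time. The four steps above then reduce to a calculation with two numbers.
The gain is in the argument, not in the factorization: up to zero columns
we reach the same matrix as~\cite{aok}, whose columns are also known from
diagonally dominant matrices~\cite{barker,boman}. We prove that on some
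datasets no other choice works. Table~\ref{tab:summary} compares the
arguments.

Section~\ref{sec:background} recalls the models and states the theorem.
Section~\ref{sec:proof} contains its complete proof, which uses nothing
from later sections. Sharpness is treated in Section~\ref{sec:sharp}, and
higher-order models and the other theorems of~\cite{aok} in
Section~\ref{sec:ext}. Earlier work is discussed in
Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes.

\begin{table}[t]
\centering\small
\caption{Three routes to the equivalence theorem. The middle one is
described in Section~\ref{sec:related}.}
\label{tab:summary}
\begin{tabular}{l|lll}
Step & Original proof~\cite{aok} & Diagonal dominance~\cite{balan}
 & Section~\ref{sec:proof}\\ \hline
Auxiliary object & $d\times d^2$ matrix & completion of $W$ & none\\
Predictions & blockwise inner products & matrix decomposition
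 & one monomial\\
Rank bound & locate zero columns & count summands & count monomials\\
Ridge penalty & separate case & trace identity & no extra step
\end{tabular}
\end{table}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$, and let $e_1,\dots,e_d$ be the standard basis of
$\R^d$. A matrix $P$ has entries $p_{j,s}$ and rows $p_j$. The norms
$\|\cdot\|_1$ and $\|\cdot\|_2$ of a matrix are entrywise, and
$\|P\|_{2,1}=\sum_j\|p_j\|_2$. Throughout, $D=d(d-1)/2$.

\section{Sparse Factorization Machines and Quadratic Regression}
\label{sec:background}
\subsection{Models and Objective Functions}
For $w\in\R^d$, $P\in\R^{d\times k}$, and $W\in\R^{d\times d}$, the two
prediction functions are
\[
\fFM(x)=\langle w,x\rangle+\sum_{s=1}^k\sum_{i<j}p_{i,s}p_{j,s}x_ix_j,
\qquad
\fQR(x)=\langle w,x\rangle+\sum_{i<j}w_{i,j}x_ix_j .
\]
Fix training data $(x^{(n)},y_n)_{n\in[N]}$, a smooth convex loss
$\ell\ge0$, and $\lambda_w,\lambda_p,\tl\ge0$. For a polynomial $f$ with
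linear part $\langle w,x\rangle$, put
\[
L(f)=\frac1N\sum_{n=1}^N\ell\bigl(f(x^{(n)}),y_n\bigr)+\lambda_w\|w\|_2^2 .
\]
With $\TI(P)=\sum_s\sum_{i<j}|p_{i,s}p_{j,s}|$ and
$\gamma=\tl+2\lambda_p$, the objectives are
\[
F_k(w,P)=L(\fFM)+\tl\TI(P)+\lambda_p\|P\|_2^2,
\qquad
G(w,W)=L(\fQR)+\gamma\|W\|_1 .
\]

\subsection{The Equivalence Theorem}
An \emph{optimal prediction function} of an objective is the prediction
function of one of its minimizers.

\begin{thm}[Atarashi, Oyama, and Kurihara~\cite{aok}]\label{thm:main}
For all $\lambda_w,\lambda_p,\tl\ge0$ and all $k\ge D$, we have
$\inf F_k\le\inf G$. If $\lambda_p=0$, then $\inf F_k=\inf G$, and $F_k$
and $G$ have the same optimal prediction functions on $\R^d$.
\end{thm}

The statement in~\cite{aok} is written with minima and equates the
prediction functions of \emph{the} solutions, so it presupposes existence
and uniqueness. The form above gives that statement whenever these hold,
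and remains valid when they do not. Uniqueness can indeed fail
(Appendix~\ref{app:unique}).

\section{Proposed Proof}\label{sec:proof}
In an FM, both the interaction term and the penalty on $P$ are sums over
the columns of $P$. It therefore suffices to find the cost of a single
monomial.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) For $i<j$ and $c\in\R$, the column $\sqrt{|c|}\,(e_i+\sign(c)e_j)$
adds $c\,x_ix_j$ to $\fFM$ and $\tl|c|+2\lambda_p|c|=\gamma|c|$ to the
penalty. Given $(w,W)$, use one such column for each of the $D$ monomials
$w_{i,j}x_ix_j$, and set the other $k-D$ columns to zero. Then
$\fFM=\fQR$ and $F_k(w,P)\le G(w,W)$. Hence $\inf F_k\le\inf G$.

(b) Let $\lambda_p=0$. Given $(w,P)$, put $w_{i,j}=\sum_sp_{i,s}p_{j,s}$
for $i<j$ and $w_{i,j}=0$ otherwise. Then $\fQR=\fFM$, and
$\|W\|_1\le\TI(P)$ by the triangle inequality, so $G(w,W)\le F_k(w,P)$.
Hence the infima are equal, and both (a) and (b) turn a minimizer into a
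minimizer with the same prediction function.
\end{proof}

No property of $L$ was used. In particular, the theorem holds for losses
that are neither convex nor smooth.

\section{Sharpness of the Equivalence}\label{sec:sharp}
We next ask whether another choice of columns could improve step (a). In
general it cannot. The proofs for this section and the next are in
Appendix~\ref{app:proofs}.

\begin{restatable}{prop}{sharpness}\label{prop:sharp}
Let $d\ge2$, $\tl>0$, and $\ell(a,y)=(a-y)^2$. Take as training data the
$2D$ points $\pm(e_i+e_j)$, $i<j$, all with target $-1-\gamma D/2$.
\begin{enumerate}
\item[(i)] If $k\ge D$, then $\min F_k=\min G$.
\item[(ii)] If $k<D$, then $F_k(w,P)>\min G$ for all $(w,P)$.
\item[(iii)] If $k=D$ and $\lambda_p>0$, the columns of any optimal $P$
are the vectors $e_i-e_j$, $i<j$, up to order and signs.
\end{enumerate}
\end{restatable}

If $\lambda_p=0$ and only the optimal value is wanted, a different and much
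smaller construction is available.

\begin{restatable}{prop}{smallrank}\label{prop:small}
If $d\ge2$ and $\lambda_p=0$, then $\inf F_k=\inf G$ already for all
$k\ge d-1$.
\end{restatable}

On the dataset of Proposition~\ref{prop:sharp}, it follows that $F_k$ has
no minimizer when $\lambda_p=0$ and $d-1\le k<D$. Without the ridge
penalty, the role of the quadratic rank bound is thus to make the optimal
value attainable.

\section{Extensions to Related Models and Regularizers}\label{sec:ext}
\subsection{Higher-order FMs}
For $S\subseteq[d]$, write $x_S=\prod_{j\in S}x_j$ and
$p_{S,s}=\prod_{j\in S}p_{j,s}$. An FM of order $M\le d$~\cite{blondel}
has matrices $P^{(2)},\dots,P^{(M)}\in\R^{d\times k}$. Its prediction
function, and its objective with the higher-order TI regularizer
of~\cite{aok}, are
\[
f(x)=\langle w,x\rangle+\sum_{m=2}^M\sum_{s=1}^k\sum_{|S|=m}p^{(m)}_{S,s}x_S,
\qquad
F^M_k=L(f)+\sum_{m=2}^M\Bigl(\tl\sum_{s=1}^k\sum_{|S|=m}|p^{(m)}_{S,s}|
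+\lambda_p\|P^{(m)}\|_2^2\Bigr).
\]
We compare it with the polynomial regression
\[
g(x)=\langle w,x\rangle+\sum_{2\le|S|\le M}c_Sx_S,
\qquad
G^M=L(g)+\sum_{2\le|S|\le M}
\bigl(\tl|c_S|+\lambda_p|S|\,|c_S|^{2/|S|}\bigr).
\]

\begin{restatable}{thm}{higherorder}\label{thm:higher}
The conclusions of Theorem~\ref{thm:main} hold for $F^M_k$ and $G^M$
whenever $k\ge\max_{2\le m\le M}\binom dm$.
\end{restatable}

\subsection{Upper Bound Regularizers}
The regularizers of~\cite{aok} are motivated as upper bounds on
$\Omega_*^m(P)=\sum_{|S|=m}|\sum_sp_{S,s}|$, the $\ell_1$ norm of the
weights of order $m$. An \emph{$m$-homogeneous quasi-norm} is a function
$\Omega:\R^{d\times k}\to\R_{\ge0}$ that vanishes only at $0$ and satisfies
$\Omega(aP)=|a|^m\Omega(P)$ and
$\Omega(P+Q)\le K(\Omega(P)+\Omega(Q))$ for some fixed $K\ge1$.

\begin{restatable}[\cite{aok}]{thm}{upperbound}\label{thm:upper}
If $\Omega$ is an $m$-homogeneous quasi-norm, then
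$\Omega_*^m\le C\,\Omega$ for some constant $C>0$.
\end{restatable}

Our proof applies the usual compactness argument directly to the ratio
$\Omega_*^m/\Omega$.

\subsection{Proximal Operators}
The proximal gradient algorithms of~\cite{aok} need the proximal operators
of $\|\cdot\|_1^m$ and $\|\cdot\|_{2,1}^m$. The next statement contains
both formulas, the first being the case $k=1$.

\begin{restatable}[\cite{aok}]{thm}{proximal}\label{thm:prox}
Let $m\ge2$, $\lambda\ge0$, and $t(u)=\lambda mu^{m-1}$. Order the rows of
$P$ so that $a_j=\|p_j\|_2$ is non-increasing. Let $u_j\ge0$ be the unique
solution of $u+j\,t(u)=a_1+\dots+a_j$, and put
$\theta=\max\{j:a_j\ge t(u_j)\}$ and $\tau=t(u_\theta)$. Then the minimizer
$Q^*$ of $\frac12\|Q-P\|_2^2+\lambda\|Q\|_{2,1}^m$ has rows
$q_j^*=(1-\tau/a_j)p_j$ if $j\le\theta$ and $a_j>0$, and $q_j^*=0$
otherwise.
\end{restatable}

The original proof computes the subdifferential of a power of a norm,
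establishes sign and order properties of the minimizer, identifies $\theta$
by contradiction, and reduces the matrix case to the vector case. Ours
verifies the formula with one tangent line.

\section{Related Work}\label{sec:related}
Theorems~\ref{thm:main}, \ref{thm:upper}, and~\ref{thm:prox} are due to
Atarashi et al.~\cite{aok}. Step (b) of our proof is also theirs; the
simplification concerns step (a), which takes up almost all of their proof.

Vectors with two non-zero entries generate the diagonally dominant positive
semidefinite matrices, a fact that goes back to Barker and
Carlson~\cite{barker} and underlies the factor width of Boman et
al.~\cite{boman}. Balan et al.~\cite[Theorem~3.1]{balan} used these vectors
to show that, for such a matrix $A$, the least value of
$\sum_s\|g_s\|_1^2$ over decompositions $A=\sum_sg_sg_s^*$ is $\|A\|_1$.
This is the closest result we know outside~\cite{aok}. One can obtain
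step (a) from their decomposition by symmetrizing $W$, filling the diagonal
with absolute row sums, and using the trace to separate $\TI(P)$ from
$\|P\|_2^2$. Since an FM contains no terms $x_j^2$, working with
polynomials avoids the diagonal altogether.

Bach et al.~\cite[Section~3.2]{bach} showed that, for unsymmetric
factorizations, $\ell_1$ norms on both factors induce the entrywise
$\ell_1$ norm. Johnston et al.~\cite[Section~4]{johnston} counted the
columns needed when each is \emph{required} to have at most two non-zero
entries. Proposition~\ref{prop:sharp} ends with the same count, but there
the restriction follows from optimality. The degeneration used for
Proposition~\ref{prop:small} is of a kind familiar from low-rank tensor
approximation~\cite{desilva}.

The vector case of Theorem~\ref{thm:prox} with $m=2$ appears in Martins et
al.~\cite{martins}, and Prater-Bennette et al.~\cite{prater} also study
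proximal operators of powers of the $\ell_1$ norm. Bounding a convex
function by its tangent is, of course, a standard device.

\section{Conclusion}\label{sec:conclusion}
We have derived the equivalence between TI-regularized FMs and
$\ell_1$-regularized QR from the cost of one monomial and the triangle
inequality. The same reasoning covers every order of interaction, and at
order two the columns it uses are forced in the worst case. We have not
determined whether the rank bound in Theorem~\ref{thm:higher} is sharp for
$M\ge3$.

\begin{thebibliography}{99}
\bibitem{aok} K.~Atarashi, S.~Oyama, and M.~Kurihara. Factorization
machines with regularization for sparse feature interactions.
\emph{J. Mach. Learn. Res.}, 22(153):1--50, 2021. arXiv:2010.09225.
\bibitem{bach} F.~Bach, J.~Mairal, and J.~Ponce. Convex sparse matrix
factorizations. arXiv:0812.1869, 2008.
\bibitem{balan} R.~Balan, K.~A.~Okoudjou, M.~Rawson, Y.~Wang, and R.~Zhang.
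Optimal $\ell^1$ rank one matrix decomposition. arXiv:2002.00879, 2020.
\bibitem{barker} G.~P.~Barker and D.~Carlson. Cones of diagonally dominant
matrices. \emph{Pacific J. Math.}, 57(1):15--32, 1975.
\bibitem{blondel} M.~Blondel, A.~Fujino, N.~Ueda, and M.~Ishihata.
Higher-order factorization machines. In \emph{NIPS}, 2016.
\bibitem{boman} E.~G.~Boman, D.~Chen, O.~Parekh, and S.~Toledo. On factor
width and symmetric $H$-matrices. \emph{Linear Algebra Appl.},
405:239--248, 2005.
\bibitem{desilva} V.~de Silva and L.-H.~Lim. Tensor rank and the
ill-posedness of the best low-rank approximation problem.
\emph{SIAM J. Matrix Anal. Appl.}, 30(3):1084--1127, 2008.
\bibitem{johnston} N.~Johnston, S.~Moein, and S.~Plosker. The factor width
rank of a matrix. arXiv:2405.11556, 2024.
\bibitem{martins} A.~F.~T.~Martins, N.~A.~Smith, E.~P.~Xing,
P.~M.~Q.~Aguiar, and M.~A.~T.~Figueiredo. Online learning of structured
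predictors with multiple kernels. In \emph{AISTATS}, 2011.
\bibitem{prater} A.~Prater-Bennette, L.~Shen, and E.~E.~Tripp. A
constructive approach for computing the proximity operator of the $p$-th
power of the $\ell_1$ norm. \emph{Appl. Comput. Harmon. Anal.}, 2023.
\bibitem{rendle} S.~Rendle. Factorization machines. In \emph{ICDM}, 2010.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}
\subsection{Sharpness}
\sharpness*
\begin{proof}
Let $f$ have linear coefficients $w_j$ and interaction coefficients
$w_{i,j}$. Since $f(\pm(e_i+e_j))=\pm(w_i+w_j)+w_{i,j}$, expanding the
squares gives $L(f)=C+E(f)+\gamma\sum_{i<j}w_{i,j}$, where
\[
C=\gamma D+\frac{\gamma^2D^2}{4},\qquad
E(f)=\lambda_w\|w\|_2^2
+\frac1D\sum_{i<j}\bigl[(w_i+w_j)^2+(w_{i,j}+1)^2\bigr].
\]
Thus $G\ge C$, with equality when $w=0$ and $W$ has entries $-1$ above the
diagonal and $0$ elsewhere. For an FM, substituting
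$w_{i,j}=\sum_sp_{i,s}p_{j,s}$ and $\gamma=\tl+2\lambda_p$ yields
\[
F_k-C=E(\fFM)
+\tl\sum_s\sum_{i<j}\bigl(|p_{i,s}p_{j,s}|+p_{i,s}p_{j,s}\bigr)
+\lambda_p\sum_s\Bigl(\sum_jp_{j,s}\Bigr)^2 .
\]
Every term on the right is non-negative. Together with step (a), this
proves (i).

Suppose that $F_k(w,P)=C$. The second term vanishes, so no column has two
non-zero entries of the same sign. Each column therefore has at most two
non-zero entries. The first term vanishes, so
$\sum_sp_{i,s}p_{j,s}=-1$ for all $i<j$. Each pair thus needs a column of
its own, which proves (ii). If $k=D$, each pair has exactly one column, and
the two entries of that column have product $-1$. If also $\lambda_p>0$,
they have sum $0$, which proves (iii).
\end{proof}

\smallrank*
\begin{proof}
Step (b) is valid for every $k$, so $\inf G\le\inf F_k$. Given $(w,W)$, let
the $i$-th column of $P$ be
$\varepsilon^{-1}e_i+\varepsilon\sum_{j>i}w_{i,j}e_j$ for $i<d$, and let
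the other columns be zero. In column $i$, the entries in positions $i$ and
$j>i$ have product $w_{i,j}$, and all other products of two distinct
entries are $O(\varepsilon^2)$. As $\varepsilon\to0$, the coefficients of
$\fFM$ tend to those of $\fQR$, and
$\TI(P)\to\sum_{i<j}|w_{i,j}|\le\|W\|_1$. By continuity of the loss,
$\inf F_k\le G(w,W)$.
\end{proof}

\subsection{Higher-order FMs}
\higherorder*
\begin{proof}
For each $S$ with $|S|=m$, give $P^{(m)}$ one column that vanishes outside
$S$ and whose entries on $S$ have absolute value $|c_S|^{1/m}$ and product
$c_S$. This column adds $c_Sx_S$ to $f$ and
$\tl|c_S|+\lambda_pm|c_S|^{2/m}$ to the penalty. With the remaining columns
zero, $f=g$ and $F^M_k=G^M$. Conversely, if $\lambda_p=0$, the choice
$c_S=\sum_sp^{(|S|)}_{S,s}$ gives $g=f$ and, by the triangle inequality,
$G^M\le F^M_k$. The conclusions follow as in Section~\ref{sec:proof}.
\end{proof}

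\subsection{Upper Bound Regularizers}
\upperbound*
\begin{proof}
Let $E_{j,s}$ be the matrix units. Splitting $H$ into its entries gives
$\Omega(H)\le K^{dk}\sum_{j,s}|h_{j,s}|^m\Omega(E_{j,s})$, so
$\Omega(H)\to0$ as $H\to0$. Hence, for $Q\ne0$ and all $P$ close to $Q$,
\[
\Omega(P)\ge\Omega(Q)/K-\Omega(Q-P)\ge\Omega(Q)/(2K)>0 .
\]
Since $\Omega_*^m$ is continuous, $\Omega_*^m/\Omega$ is locally bounded on
the compact sphere $\|P\|_2=1$, and so bounded there. This ratio is
invariant under scaling, and both functions vanish at $0$.
\end{proof}

\subsection{Proximal Operators}
\proximal*
\begin{proof}
The function $h_j(u)=u+j\,t(u)$ increases continuously and strictly from
$0$ to $\infty$, so $u_j$ is well defined. So is $\theta$, because
$a_1-t(u_1)=u_1\ge0$. If $\theta<d$, then
\[
h_\theta(u_{\theta+1})-h_\theta(u_\theta)=a_{\theta+1}-t(u_{\theta+1})<0,
\]
so $u_{\theta+1}<u_\theta$ and $a_{\theta+1}<t(u_{\theta+1})\le\tau$.
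Also $a_\theta\ge\tau$. Therefore $\|q_j^*\|_2=\max(a_j-\tau,0)$ for every
$j$, and $\|Q^*\|_{2,1}=\sum_{j\le\theta}(a_j-\tau)=u_\theta$.

The convex function $\lambda u^m$ lies above its tangent at $u_\theta$,
whose slope is $\tau$. Writing $b_j=\|q_j\|_2$, we get
\[
\frac12\|Q-P\|_2^2+\lambda\|Q\|_{2,1}^m
\ \ge\ \sum_j\Bigl[\frac12(b_j-a_j)^2+\tau b_j\Bigr]
+\lambda u_\theta^m-\tau u_\theta ,
\]
with equality at $Q=Q^*$. Over $b_j\ge0$, each bracket is least at
$b_j=\max(a_j-\tau,0)=\|q_j^*\|_2$. Hence $Q^*$ is a minimizer, and it is
the only one by strict convexity.
\end{proof}

\section{Non-uniqueness of Optimal Prediction Functions}\label{app:unique}
Take $d=3$, the squared loss, the single training point $(1,1,1)$ with
target $2$, and $(\lambda_w,\lambda_p,\tl)=(3,0,1)$. With $u=\sum_jw_j$ and
$v=\sum_{i<j}w_{i,j}$,
\[
G\ge(u+v-2)^2+u^2+v
=\bigl(u+v-\tfrac32\bigr)^2+\bigl(u-\tfrac12\bigr)^2+\tfrac32 .
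\]
The value $3/2$ is attained by $(x_1+x_2+x_3)/6+x_ix_j$ for each of the
three pairs $i<j$. Arbitrarily chosen minimizers of $F_k$ and $G$ can thus
have different prediction functions, which is why
Theorem~\ref{thm:main} equates the two \emph{sets} of optimal prediction
functions.

\end{document}
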